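\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\proc}{\ensuremath{\mathsf{PROC}}}
\newcommand{\tool}{\ensuremath{\mathsf{HashEntropy}}}
\newcommand{\Cell}{\ensuremath{\mathsf{Cell}}}
\newcommand{\Test}{\ensuremath{\mathsf{Test}}}
\newcommand{\TailEst}{\ensuremath{\mathsf{TailEst}}}
\newcommand{\Integrate}{\ensuremath{\mathsf{Integrate}}}
\newcommand{\Coarse}{\ensuremath{\mathsf{Coarse}}}
\newcommand{\Refine}{\ensuremath{\mathsf{Refine}}}
\newcommand{\high}{\textsf{high}}
\newcommand{\low}{\textsf{low}}

\begin{document}
\title{A Query-Optimal Shannon Entropy Estimator}
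\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Golia, Juba and Meel (CAV 2022) showed that the Shannon entropy of a distribution on $2^m$ points can be estimated within a factor $1\pm\eps$, with confidence $1-\delta$, from $O(\frac{m}{\eps^2}\log\frac1\delta)$ probability-revealing conditional samples. They asked whether this is optimal, and whether the dependence on $m$ can be made polylogarithmic.

We determine the query complexity up to a constant factor, in all three parameters at once. With $s=\eps^{-2}\log\frac1\delta$, it is
\[
\Theta\left(s+\frac{\log m}{\log\left(2+\frac{\log m}{s}\right)}+\frac{\log m\cdot\log\frac1\delta}{(\log\log m)^2}\right).
\]
The upper bound holds however small the entropy is, and the lower bound holds whenever $s\le2^{\sqrt m}$. For constant $\eps$ and $\delta$ the number of queries falls from $O(m)$ to $\Theta(\log m/\log\log m)$. We use the usual convention that conditioning on a set of probability zero is reported to the algorithm. If such queries are forbidden, we show that $O((\frac m\eps+\frac1{\eps^2})\log\frac1\delta)$ queries suffice and that no polylogarithmic bound is possible.
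\end{abstract}

\section{Introduction}

We study how many queries are needed to approximate the Shannon entropy $H(D)$ of an unknown distribution $D$ on a domain $\Omega$ of size $2^m$. The error is to be multiplicative, and no lower bound on $H(D)$ is promised. This is the guarantee wanted in quantitative information flow (QIF), where the entropy measures what a program leaks and may be exponentially small.

Ordinary samples cannot give such a guarantee, even when the probabilities of individual points can be looked up \cite{BDKR05}. If each sample comes with its probability, a model also studied by Onak and Sun \cite{OS18}, the estimator of Guha, McGregor and Venkatasubramanian \cite{GMV09} uses $O(\frac{m}{\eps^2H(D)}\log\frac1\delta)$ samples. Golia, Juba and Meel \cite{GJM22} removed the dependence on $H(D)$ by adding the conditional sampling of \cite{CFGM16,CRS15}. Their oracle \proc{} receives a set $S$, draws $x$ from $D$ conditioned on $S$, and reports $x$ and $D(x)$. Their main theorem gives a $(1\pm\eps)$-estimate from $O(\frac m{\eps^2}\log\frac1\delta)$ queries. They asked if this is optimal, even with an evaluation oracle, or if $\mathrm{poly}(\frac{\log m}{\eps})\log\frac1\delta$ queries are enough.

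To our knowledge their bound has not been improved. The closest later work is the following.
\begin{itemize}
\item Chakraborty, Kumar and Meel \cite{CKM22} proved that estimating the \emph{support size} with the same oracle takes $\Omega(\log m)$ queries.
\item Adar, Fischer and Levi \cite{AFL25} estimate the mass of one element from $O(\log m)+\mathrm{poly}(1/\eps)$ conditional samples, and learn the histogram of $D$ from $\tilde O(\eps^{-7})\,m\log m$ of them. The histogram may be wrong on an $\eps$ fraction of the mass, which can carry most of the entropy.
\item Lai, Tong, Xu and Yin \cite{LTXY25} speed up the exact computation of the entropy of a Boolean formula. They work with the formula itself and not in the oracle model.
\end{itemize}

\subsection{Our contribution}

Throughout, $m\ge16$, $0<\eps\le\frac12$ and $0<\delta\le\frac13$, and we write
\begin{equation}\label{eq:Q}
\lambda=\ln\frac1\delta,\qquad s=\frac\lambda{\eps^2},\qquad J=\ln m,\qquad
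Q(m,\eps,\delta)=s+\frac{J}{\ln(2+J/s)}+\frac{\lambda J}{\ln^2J}.
\end{equation}
We give an algorithm, \tool, that makes $O(Q(m,\eps,\delta))$ queries to \proc{} (Theorem~\ref{thm:upper}). In particular,
\[
O\left(\left(\frac1{\eps^2}+\frac{\log m}{\log\log m}\right)\log\frac1\delta\right)
\]
queries suffice. Compared with \cite{GJM22}, the dependence on $m$ is exponentially smaller, and it no longer multiplies $1/\eps^2$. We also prove that $\Omega(Q(m,\eps,\delta))$ queries are necessary for large $m$ and $s\le2^{\sqrt m}$, even with an evaluation oracle (Theorem~\ref{thm:lower}). This answers both questions above. Together with \cite{CKM22}, it shows that at constant accuracy, entropy is strictly easier to estimate than support size in this model.

The definition in \cite{GJM22} does not say what the oracle does when $D(S)=0$. We follow its formalization in \cite{CKM22}, where the oracle reports this and the algorithm continues. Our algorithm does make such queries. Theorem~\ref{thm:strict} shows that every polylogarithmic algorithm must make them, and that without them $m/\eps^2$ can still be improved to $m/\eps+1/\eps^2$.

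Several ingredients come from earlier work. Removing an element of probability above $\frac12$ by conditioning is the idea of \cite{GJM22}. Weighing one element against a random subset is a standard device in conditional sampling \cite{FJOPS15,ACK18}; our use of it is closest to \cite{AFL25}, who compare an element with a random set of lighter ones. Probing a tail function with parity constraints and then integrating it appears in \cite{EGSS13}, and inverse-probability weighting goes back to \cite{HT52}. Hidden random sets of widely separated sizes are used for lower bounds in \cite{CFGM16,ACK18}. What we add is an unbiased estimator of tail probabilities of constant expected cost, a two-stage search that tells it where to look, and three lower bounds matching the three terms of $Q$.

\subsection{On the application to Quantitative Information Flow}

Every set we query is the solution set of a system of XOR constraints, with some earlier answers removed and at most one added. The queries can therefore be answered by a sampler and a model counter, as in \cite{GJM22}. For a formula with $n$ input bits and $m$ output bits, $m$ may be replaced by $\min(m,n)$ in our bound. Our results concern the asymptotic number of calls. We have not optimized the constants, and we report no experiments.

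\subsection{Organization of the rest of the paper}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} describes and analyzes \tool, and Section~\ref{sec:lower} proves it optimal. Section~\ref{sec:strict} treats the variant in which sets of probability zero may not be queried. Section~\ref{sec:qif} gives the consequence for QIF, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We identify $\Omega$ with $\{0,1\}^m$. We write $\log$ for the binary logarithm and $\Unif(A)$ for the uniform distribution on $A$. The unit of entropy does not affect a multiplicative estimate, so we use nats in upper bounds and bits in lower bounds.

If $D(S)>0$, the query $\proc(S)$ returns $(x,D(x))$, where $x\in S$ is chosen with probability $D(x)/D(S)$ using fresh randomness. If $D(S)=0$ we call $S$ \emph{null}, and the answer is $\bot$. Returning a uniform element of a null set, as in \cite{CFGM16}, would be equivalent, since its revealed probability would be $0$. The query $\proc(\{x\})$ determines $D(x)$, so an evaluation oracle adds no power.

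An \emph{$(\eps,\delta)$-estimator} outputs, for every $D$, a number in $[(1-\eps)H(D),(1+\eps)H(D)]$ with probability at least $1-\delta$. We count its queries in the worst case.

We write $x\prec y$ if $D(x)<D(y)$, or if $D(x)=D(y)$ and $x$ is lexicographically smaller than $y$. An algorithm can evaluate this order on the elements it has seen.

For $\pi>0$, the procedure $\Cell(\pi)$ takes the largest integer $j\ge0$ with $p:=2^{-j}\ge\min\{1,\pi\}$. It draws a uniform $j\times m$ matrix $B$ and a uniform vector $b$ over $\mathbb F_2$, and returns $(S,p)$ with $S=\{x:Bx=b\}$. Thus $\min\{1,\pi\}\le p\le2\pi$, and the events $x\in S$ are pairwise independent, each with probability $p$. This is the usual hash family of approximate model counting \cite{CMV13}.

A sum $W$ of pairwise independent random variables with values in $[0,t]$ satisfies
\begin{equation}\label{eq:cheb}
\mathrm{Var}\,W\le t\,\E W,\qquad\text{and so}\qquad\Pr[W<\E W/2]\le 4t/\E W.
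\end{equation}
We also use Chernoff bounds, which remain valid for sampling without replacement \cite{H63}.

\section{\tool: Efficient Estimation of $H(D)$}\label{sec:upper}

\subsection{Technical Overview}

After the reduction of \cite{GJM22}, it is enough to estimate $M=1+H(D)$ multiplicatively. For $k\ge0$, define the tail of the self-information and a smoothed version of it:
\[
T(k)=\sum_{x:\,D(x)<e^{-k}}D(x),\qquad G(k)=\sum_x\min\{D(x),e^{-k}\}.
\]
The function $G$ is nonincreasing. Directly from the definitions, integrating term by term,
\begin{equation}\label{eq:G}
\max\{T(k),e^{-k}\}\le G(k)\le\min\{1,e^{m-k}\},\qquad\int_0^\infty T=H(D),\qquad\int_0^\infty G=M.
\end{equation}

Averaging the self-information of ordinary samples costs a factor $m$ because a tail of mass $1/m$ can carry a constant share of $M$. A small random cell is likely to miss the heavy elements, and so exposes this tail. We use cells in two primitives. The first compares $G(k)$ with a threshold $\tau$, using two queries. The second estimates $T(k)$ without bias. Given a guess $\tau$ of the order of $G(k)$, it has standard deviation $O(G(k))$ and constant expected cost.

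We then compute $\int T$ by importance sampling over $k$. This needs only an approximation of $G$ on average. Call $u:[0,\infty)\to(0,\infty)$ a \emph{$\kappa$-guide} if
\[
\int_0^\infty u\le\kappa M\qquad\text{and}\qquad\int_0^\infty\frac{G^2}{u}\le\kappa M.
\]
Given a $\kappa$-guide, $O(\kappa^3s)$ queries suffice to estimate $M$.

To build a guide we probe $G$ on a geometric grid in $[1,m)$. A grid of ratio $R$ has about $J/\ln R$ points and loses a factor $R^{O(1)}$ in $\kappa$. This trade-off produces the second term of $Q$. We cannot afford to make every probe reliable when $R$ is small, so we work in two stages. The first stage uses reliable probes on a grid of ratio $J^{\Theta(1)}$, which produces the third term. The second stage uses unreliable probes on the final grid, and repeats them only where the first stage shows that an error could matter.

\subsection{Algorithm Description}

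In the pseudocode, $y\gets\proc(S)$ also makes $D(y)$ available. Inside a subroutine, $\lambda$ is $\ln(1/\delta)$ for the $\delta$ passed to it. The symbols $C_0,C_1$ denote sufficiently large absolute constants, and
\[
\Gamma=\max\{48^4,J^{1/16}\},\qquad\kappa_0=6\Gamma^4=O(J^{1/4}).
\]

Algorithms~\ref{alg:test} and~\ref{alg:tail} are the two primitives. Each draws an element $y$ from a cell, and then weighs $y$ against a random part of that cell. We write $\Test_r$ for the majority answer of $2r-1$ independent runs of \Test.

\begin{algorithm}[ht]
\caption{$\Test(k,\tau)$}\label{alg:test}
\begin{algorithmic}[1]
\State $t\gets e^{-k}$; \textbf{if} $\tau\le t$ \textbf{then return} \high
\State $(S,p)\gets\Cell(t/\tau)$; $y\gets\proc(S)$
\State \textbf{if} $y=\bot$ \textbf{then return} \low
\State \textbf{if} $D(y)\ge t$ \textbf{then return} \high
\State $(S',p')\gets\Cell(D(y)/t)$; $x\gets\proc((S\cap S')\cup\{y\})$
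\State \textbf{if} $x=y$ \textbf{then return} \low{} \textbf{else return} \high
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\TailEst(k,\tau)$}\label{alg:tail}
\begin{algorithmic}[1]
\State $t\gets e^{-k}$; $(S,p)\gets\Cell(t/\tau)$; $F\gets S$
\Repeat
\State $y\gets\proc(F)$; \textbf{if} $y=\bot$ \textbf{then return} $0$
\State $F\gets F\setminus\{y\}$
\Until{$D(y)<t$}
\State $(S',p')\gets\Cell(D(y)/t)$; $F\gets(F\cap S')\cup\{y\}$; $X\gets0$
\Repeat
\State $x\gets\proc(F)$; $F\gets F\setminus\{x\}$
\State \textbf{if} $x\prec y$ \textbf{then} $X\gets X+(D(x)+D(y))/p'$
\Until{$x=y$}
\State \Return $(D(y)+2X)/p$
\end{algorithmic}
\end{algorithm}

The subroutine $\Integrate(u,\kappa,\eps,\delta)$ is a median-of-means estimator. Let $\|u\|=\int_0^\infty u$. A \emph{trial} draws $k$ with density $u/\|u\|$ and has value
\[
1+\frac{\|u\|}{u(k)}\,\TailEst(k,u(k)).
\]
A \emph{batch} averages $b=\lceil C_0\kappa^2/\eps^2\rceil$ trials. It is abandoned, with value $1$, if it would use more than $C_0\kappa b$ queries. The subroutine returns the median of $\lceil C_0\lambda\rceil$ batches.

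Algorithms~\ref{alg:coarse} and~\ref{alg:refine} build guides on $[1,m)$. Both guides are set to $1$ on $[0,1)$ and to $e^{m-k}$ for $k\ge m$. By \eqref{eq:G} they dominate $G$ on these two pieces, and their total integral there is $2$. Algorithm~\ref{alg:main} puts the parts together.

\begin{algorithm}[ht]
\caption{$\Coarse(\delta)$}\label{alg:coarse}
\begin{algorithmic}[1]
\State $g_0\gets2\lceil J/\ln\Gamma\rceil$; $r\gets\lceil4\ln(g_0/\delta)/\ln\Gamma\rceil$; $k\gets1$; $\tau\gets1$
\While{$k<m$}
\If{$\tau>1/m$ and $\Test_r(k,\tau/\Gamma^2)=\low$}
\State $\tau\gets\tau/\Gamma$
\Else
\State set $u_0=\tau$ on $[k,\min\{\Gamma k,m\})$; $k\gets\Gamma k$
\EndIf
\EndWhile
\State \Return $u_0$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Refine(u_0,\hat M,R,\delta)$}\label{alg:refine}
\begin{algorithmic}[1]
\State $g\gets\lceil J/\ln R\rceil$; $g'\gets g+\kappa_0^2\lambda$
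\For{$i=0,\dots,g-1$}
\State $k_i\gets R^i$; $a_i\gets k_iu_0(k_i)/\kappa_0+\hat M/g$; $r_i\gets\lceil g'a_i/\hat M\rceil$
\For{$j=1,\dots,r_i$}
\State $v_{ij}\gets a_i$
\State \textbf{while} $v_{ij}<\kappa_0a_i$ and $\Test_4(k_i,v_{ij}/k_i)=\high$ \textbf{do} $v_{ij}\gets2v_{ij}$
\EndFor
\State $\bar v_i\gets\frac1{r_i}\sum_jv_{ij}$; set $u=\bar v_i/k_i$ on $[k_i,\min\{Rk_i,m\})$
\EndFor
\State \Return $u$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\tool(\eps,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\State call $\proc(\Omega)$ $\lceil\log(5/\delta)\rceil$ times; $\gamma\gets0$
\If{some answer $x^*$ has $D(x^*)>1/2$}
\State $\gamma\gets D(x^*)$; \textbf{if} $\gamma=1$ \textbf{then return} $0$
\State from now on, remove $x^*$ from each query and divide each revealed probability by $1-\gamma$
\EndIf
\State $u_0\gets\Coarse(\delta/5)$
\State $\hat M\gets2\cdot\Integrate(u_0,\kappa_0,1/2,\delta/5)$
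\State $R\gets2(1+J/s)^{1/6}$; $u\gets\Refine(u_0,\hat M,R,\delta/5)$
\State $\tilde M\gets\Integrate(u,C_1R,\eps/3,\delta/5)$
\State \Return $h(\gamma)+(1-\gamma)(\tilde M-1)$, where $h$ is the binary entropy function
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $m\ge16$, $0<\eps\le\frac12$ and $0<\delta\le\frac13$, the algorithm \tool, cut off after $C\cdot Q(m,\eps,\delta)$ queries, returns $\hat h$ with
\[
\Pr\left[(1-\eps)H(D)\le\hat h\le(1+\eps)H(D)\right]\ge1-\delta
\]
for every distribution $D$ on $\{0,1\}^m$.
\end{theorem}

We begin with the two primitives. In both proofs $t=e^{-k}$, $G=G(k)$, and
\[
W=\sum_{x\in S}\min\{D(x),t\}
\]
for the first cell $S$. Then $\E W=pG$, and \eqref{eq:cheb} applies to $W$.

\begin{lemma}\label{lem:test}
$\Test_r(k,\tau)$ makes at most $4r$ queries, and
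\[
\Pr[\high]\le\bigl(16\,G(k)/\tau\bigr)^r,\qquad\Pr[\low]\le\bigl(48\sqrt{\tau/G(k)}\bigr)^r.
\]
\end{lemma}

\begin{proof}
Since $\binom{2r-1}{r}\le4^r$, it suffices to prove the bounds $4G/\tau$ and $12\sqrt{\tau/G}$ for one run. If $\tau\le t$, the answer is \high{} and $G/\tau\ge1$ by \eqref{eq:G}, so both hold. Otherwise $t/\tau\le p\le2t/\tau$.

Given $S$, the answer is \high{} with probability at most $2W/t$. This is trivial if $W\ge t$. If $W<t$, every element of $S$ has probability below $t$, and $W=D(S)$. Given $y$, the second query then returns another element with probability at most
\[
\E[D(S\cap S')]/D(y)=p'W/D(y)\le2W/t.
\]
Averaging over $S$ gives $\Pr[\high]\le2pG/t\le4G/\tau$.

For the other bound let $b=\sqrt{G/\tau}$. We may assume $b\ge1$. As $\E W\ge b^2t$, we have $D(S)\ge W\ge b^2t/2$ except with probability $4/b^2$. Fix such an $S$, and let $S_y=\{x\in S:x\preceq y\}$. The elements $y$ with $D(S_y)<bt$ form an initial segment of $S$ of mass below $bt$, so one of them is drawn with probability at most $2/b$.

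Fix any other $y$ with $D(y)<t$. Then $D(S_y\cap S')$ is a sum of pairwise independent terms in $[0,D(y)]$, with mean at least $bD(y)$. By \eqref{eq:cheb} it is at least $bD(y)/2$, except with probability $4/b$. When it is, the second query returns $y$ with probability at most $2/b$. Altogether $\Pr[\low]\le4/b^2+8/b\le12/b$.
\end{proof}

\begin{lemma}\label{lem:tail}
The output $Y$ of $\TailEst(k,\tau)$ satisfies $\E Y=T(k)$ and $\E Y^2=O((G(k)+\tau)^2)$. The expected number of queries is $O(1+G(k)/\tau)$.
\end{lemma}

\begin{proof}
Fix $S$, and let $S_<=\{x\in S:0<D(x)<t\}$. The first loop makes at most $1+W/t$ queries. If $S_<$ is empty, then $Y=0$. Otherwise the loop ends with $y$ distributed as $D$ conditioned on $S_<$, and it has removed no element $x\prec y$.

Condition on the outcome of the first loop. The second loop samples without replacement, so the first to appear among any fixed group of elements of $F$ is chosen in proportion to $D$. Hence an element $x$ left by the first loop is returned by the second with probability
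\[
\pi_x=p'\,\frac{D(x)}{D(x)+D(y)}\le\frac{2\min\{D(x),t\}}{t}.
\]
It follows that $X$ has conditional mean $\sum_{x\in S,\,x\prec y}D(x)$. Averaging over $y$,
\[
\E[pY\mid S]=\frac1{D(S_<)}\sum_{y\in S_<}D(y)\Bigl(D(y)+2\sum_{x\in S_<,\,x\prec y}D(x)\Bigr)=D(S_<).
\]
Since $\E D(S_<)=pT(k)$, we get $\E Y=T(k)$.

Condition on the first loop again, and let $\nu$ count the elements that the second loop returns before $y$. Two distinct elements $x,x'$ are returned in this order, both before $y$, with probability
\[
p'^2\,\frac{D(x)}{D(x)+D(x')+D(y)}\cdot\frac{D(x')}{D(x')+D(y)}\le\pi_x\pi_{x'}.
\]
As $\sum_x\pi_x\le2W/t$, we obtain $\E[\nu\mid S]\le2W/t$ and $\E[\nu^2\mid S]\le2W/t+8W^2/t^2$. Each increment of $X$ is at most $2D(y)/p'\le2t$, so $pY\le t(1+4\nu)$. Therefore
\begin{equation}\label{eq:cond}
\E[Y^2\mid S]=O\bigl((t+W)^2/p^2\bigr),\qquad\E[\text{number of queries}\mid S]\le2+3W/t.
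\end{equation}
To finish, note that $\E(t+W)^2=O(t^2+p^2G^2)$ by \eqref{eq:cheb}, that $t/p\le\max\{t,\tau\}\le G+\tau$, and that $\E W/t\le2G/\tau$.
\end{proof}

\begin{lemma}\label{lem:integrate}
If $u$ is a $\kappa$-guide, then $\Integrate(u,\kappa,\eps,\delta)$ makes $O(\kappa^3\lambda/\eps^2)$ queries, and its output is within $\eps M$ of $M$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $M^2\le\|u\|\int G^2/u\le\|u\|\kappa M$. So $M/\|u\|\le\kappa$ and $\kappa\ge1$. By Lemma~\ref{lem:tail}, a trial has mean $1+\int T=M$ and variance
\[
O\left(\|u\|\int\frac{(G+u)^2}{u}\right)=O(\kappa^2M^2).
\]
Its expected number of queries is $O\bigl(\int\frac{u}{\|u\|}(1+\frac Gu)\bigr)=O(1+M/\|u\|)=O(\kappa)$. For large $C_0$, the inequalities of Chebyshev and Markov show that, with probability at least $\frac45$, a batch is not abandoned and has error at most $\eps M$. Hoeffding's inequality gives the claim for the median.
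\end{proof}

We turn to the guides. If $f\ge0$ is nonincreasing on $[0,m)$ and $R\ge2$, then
\begin{equation}\label{eq:grid}
\sum_{i\ge0:\,R^i<m}R^if(R^i)\le2\int_0^mf,
\end{equation}
because the intervals $(R^i/2,R^i]$ are disjoint.

\begin{lemma}\label{lem:coarse}
$\Coarse(\delta)$ makes $O(J/\ln J+\lambda J/\ln^2J)$ queries, and $u_0$ is nonincreasing on $[0,m)$. With probability at least $1-\delta$ we have $u_0\ge G$ and $\int u_0\le\kappa_0M/2$. In that case $u_0$ is a $\kappa_0$-guide.
\end{lemma}

\begin{proof}
Each of $k$ and $\tau$ changes at most $g_0/2$ times, and $\tau$ never increases. So there are at most $g_0=O(J/\ln J)$ tests, each of cost $O(r)=O(1+\lambda/\ln J)$.

Call a test \emph{wrong} if it answers \low{} while $G(k)>\tau/\Gamma$, or \high{} while $G(k)<\tau/\Gamma^3$. By Lemma~\ref{lem:test} and $\Gamma\ge48^4$, each test is wrong with probability at most $\Gamma^{-r/4}\le\delta/g_0$. Suppose that none is wrong. Then $G(k)\le\tau$ holds throughout the loop, so $u_0\ge G$. Whenever a piece of $u_0$ is defined, we have $\tau\le1/m$ or $\tau\le\Gamma^3G(k)$. By \eqref{eq:grid},
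\[
\int_0^\infty u_0\le2+1+\Gamma^4\sum_{i\ge0:\,\Gamma^i<m}\Gamma^iG(\Gamma^i)\le3+2\Gamma^4M\le\kappa_0M/2.
\]
Finally, $u_0\ge G$ gives $\int G^2/u_0\le M$.
\end{proof}

\begin{lemma}\label{lem:refine}
Suppose that $u_0$ satisfies the conclusions of Lemma~\ref{lem:coarse}, that $M\le\hat M\le3M$, and that $R\ge2$. With probability at least $1-\delta$, $\Refine(u_0,\hat M,R,\delta)$ returns a $C_1R$-guide after $O(J/\ln R+\kappa_0^2\lambda)$ queries.
\end{lemma}

\begin{proof}
Let $c_i=k_iG(k_i)$. The hypotheses and \eqref{eq:grid} give
\[
c_i\le\kappa_0a_i,\qquad\sum_ic_i\le2M,\qquad\sum_ia_i\le M+\hat M\le4M.
\]
Also $g'a_i/\hat M\ge1$, so $g'a_i/\hat M\le r_i\le2g'a_i/\hat M$.

The final values $v_{ij}$ are independent and lie in $[a_i,2\kappa_0a_i]$. Let $w$ range over $a_i,2a_i,4a_i,\dots$. An answer \high{} at the value $w$ increases $v_{ij}$ by $w$. Stopping at a value $w<c_i$ requires an answer \low, because $c_i\le\kappa_0a_i$. Lemma~\ref{lem:test} with $r=4$ therefore gives
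\begin{align*}
\E v_{ij}&\le a_i+\sum_ww\min\{1,(16c_i/w)^4\}=a_i+O(c_i),\\
\E[c_i/v_{ij}]&\le1+\sum_{w<c_i}\frac{c_i}{w}\cdot48^4\Bigl(\frac w{c_i}\Bigr)^2=O(1).
\end{align*}

Put $X_{ij}=(v_{ij}+c_i^2/v_{ij})/r_i$ and $\Sigma=\sum_{i,j}X_{ij}$. Then $\E\Sigma=O(M)$, and
\[
0\le X_{ij}\le3\kappa_0^2a_i/r_i\le3\kappa_0^2\hat M/g'\le\beta,\qquad\text{where }\beta=3\hat M/\lambda.
\]
Since $e^z\le1+2z$ on $[0,1]$, independence gives $\E e^{\Sigma/\beta}\le e^{2\E\Sigma/\beta}$. So with probability at least $1-e^{-\lambda}=1-\delta$,
\[
\Sigma\le2\E\Sigma+\lambda\beta=O(M).
\]

This one event controls both the quality and the cost. By monotonicity of $G$ and convexity of $v\mapsto1/v$,
\[
\int_0^\infty\Bigl(u+\frac{G^2}u\Bigr)\le4+R\sum_i\Bigl(\bar v_i+\frac{c_i^2}{\bar v_i}\Bigr)\le4+R\Sigma\le C_1RM.
\]
Computing $v_{ij}$ takes at most $1+\log(v_{ij}/a_i)\le v_{ij}/a_i\le2g'X_{ij}/\hat M$ calls of $\Test_4$. The total number of queries is thus $O(g'\Sigma/\hat M)=O(g')$.
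\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If some $x^*$ has $D(x^*)>\frac12$, line~1 misses it with probability at most $\delta/5$. Assume this does not happen. The case $\gamma=1$ is clear. Otherwise the subroutines have \proc{} access to a distribution $D'$, which is $D$ conditioned on $x\ne x^*$ if $x^*$ exists, and $D$ itself if not. In both cases
\[
H(D)=h(\gamma)+(1-\gamma)H(D')\ge\tfrac13(1-\gamma)(1+H(D')).
\]
The inequality holds because $h(\gamma)\ge(1-\gamma)\ln2$ in the first case, and $H(D')\ge\ln2$ in the second.

Apply Lemmas~\ref{lem:coarse}, \ref{lem:integrate}, \ref{lem:refine} and~\ref{lem:integrate}, in this order, to $D'$ and $M=1+H(D')$. Except with probability $4\delta/5$ all four calls succeed. Then $M\le\hat M\le3M$ and $|\tilde M-M|\le\eps M/3$, so the output has error at most $(1-\gamma)\eps M/3\le\eps H(D)$.

On the same event the number of queries is
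\[
O\left(\frac J{\ln J}+\frac{\lambda J}{\ln^2J}+\kappa_0^3\lambda+\frac J{\ln R}+R^3s\right).
\]
Since $s\ge1$ and $\ln R\ge\frac16\ln(2+J/s)$, the first and fourth terms are $O(J/\ln(2+J/s))$. The third is $O(\lambda J^{3/4})$, which the second absorbs. The last is $8s\sqrt{1+J/s}=O(s+J/\ln(2+J/s))$. The total is $O(Q)$, so for large $C$ the cutoff is not reached.
\end{proof}

\section{Optimality of \tool}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $m_0$ with the following property. If $m\ge m_0$, $0<\eps\le\frac12$, $0<\delta\le\frac13$ and $s\le2^{\sqrt m}$, then every $(\eps,\delta)$-estimator makes at least $c\cdot Q(m,\eps,\delta)$ queries to \proc.
\end{theorem}

For the rest of this section we assume these hypotheses. We fix an $(\eps,\delta)$-estimator that makes at most $q$ queries, whatever answers it receives. We write
\[
\rho(S)=|S|/2^m,\qquad L=\lceil m^{2/3}\rceil,\qquad\Delta=2^L.
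\]
For large $m$ we have $\Delta^{m^{1/4}}\le2^{m/4}$.

We bound $q$ by each term of $Q$ in turn. The first two bounds are reductions from approximate counting, for which we record a standard estimate. Here $|z|$ is the Hamming weight of $z$.

\begin{lemma}\label{lem:count}
There is an absolute constant $C_2\ge1$ such that the following holds. Let $R\ge28$, $K\ge C_2Rs$ and $0\le\alpha\le4K/R$. Suppose that a randomized procedure reads bits of $z\in\{0,1\}^K$ and, for every $z$, estimates $\alpha+|z|$ within a factor $1\pm\eps$ with probability at least $1-1.1\delta$. When the bits are independent with mean $1/R$, it reads $\Omega(Rs)$ bits in expectation.
\end{lemma}

\begin{proof}
Compare independent bits of mean $\theta=1/R$ with independent bits of mean $\theta'=(1+26\eps)\theta\le\frac12$. Let $\mu=K\theta\ge C_2\lambda/\eps^2$ and $a=\alpha+(1+\eps)\mu\le5.5\mu$. For large $C_2$, Chernoff bounds give $\alpha+|z|\le a$ under $\theta$, and $\alpha+|z|\ge a+24\eps\mu$ under $\theta'$, each except with probability $\delta/10$. Moreover,
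\[
(1-\eps)(a+24\eps\mu)-(1+\eps)a\ge12\eps\mu-11\eps\mu>0.
\]
So the procedure distinguishes the two cases, with error at most $1.2\delta$ in each. By data processing, the relative entropy of its transcript under $\theta$ with respect to that under $\theta'$ is at least
\[
(1-2.4\delta)\ln\frac{1-1.2\delta}{1.2\delta}\ge0.2\ln\frac1{2\delta}=\Omega(\lambda).
\]
By the chain rule, it is at most the expected number of bits read under $\theta$, multiplied by $(\theta'-\theta)^2/(\theta'(1-\theta'))=O(\eps^2/R)$.
\end{proof}

\begin{lemma}\label{lem:first}
$q=\Omega(s)$.
\end{lemma}

\begin{proof}
Let $K=2^{\lfloor m/9\rfloor}$, so that $K\ge28C_2s$ for large $m$. Fix disjoint sets $A_{j,0},A_{j,1}\subseteq\Omega$ for $1\le j\le K$, with $|A_{j,0}|=1$ and $|A_{j,1}|=K^7$. The distribution $D_z=\frac1K\sum_j\Unif(A_{j,z_j})$ has entropy $\frac{7\log K}{K}(K/7+|z|)$.

We answer a query $S$ to $D_z$ by rejection sampling. Give each $x\in A_{j,b}$ the weight $1/(K|A_{j,b}|)$. Among the elements of $S$ that are not yet known to lie outside the support of $D_z$, draw $x$ in proportion to its weight; if there are none, answer $\bot$. If $x\in A_{j,b}$, read $z_j$ unless it is already known. If $z_j=b$, answer with $x$ and its weight, and otherwise repeat.

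On the support of $D_z$ the weights equal $D_z$, so the simulation is exact for every $z$. When the bits are independent with mean $1/28$, each newly read bit ends the current query with probability at least $1/28$. So at most $28q$ bits are read in expectation. Apply Lemma~\ref{lem:count} with $R=28$ and $\alpha=K/7$.
\end{proof}

For the second term, each bit is stored at its own scale of self-information. The supports are hidden, and this lets us answer any query by reading only two bits.

\begin{lemma}\label{lem:second}
$q=\Omega(J/\ln(2+J/s))$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:first} we may assume that $\zeta=J/s$ exceeds a large constant. In particular $\delta\ge1/m$. We may also assume $q\le J$. Let
\[
R=\left\lfloor\frac{\zeta}{20C_2\ln\zeta}\right\rfloor\ge28,\qquad K=\lceil C_2Rs\rceil\le\frac J{10\ln\zeta}.
\]
Then $R^{2K}\le m^{1/4}$ and $Rs=\Omega(J/\ln\zeta)$.

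\emph{The instance.} For $0\le j<K$ and $b\in\{0,1\}$, put $n_{j,b}=\Delta^{R^{2j+b}}\le2^{m/4}$. Put $w_j=R^{-2j}/Z$, where $Z\le2$ makes the $w_j$ sum to $1$. Given $z$, let the $A_j\subseteq\Omega$ be independent uniform sets of sizes $n_{j,z_j}$.

On a query $S$, the \emph{ideal oracle} chooses $j$ in proportion to $w_j|S\cap A_j|/|A_j|$. It returns a uniform element of $S\cap A_j$, together with the number $w_j/|A_j|$. If all these weights vanish it returns $\bot$. Except with probability $K^22^{-m/2}$, the sets $A_j$ are disjoint. In that case the ideal oracle is \proc{} for $\sum_jw_j\Unif(A_j)$, whose entropy is
\[
H(w)+\frac LZ\bigl(K+(R-1)|z|\bigr)=\frac{L(R-1)}{Z}\,(\alpha+|z|),\qquad\alpha=\frac{K+ZH(w)/L}{R-1}\le\frac{4K}R.
\]
Here $H(w)\le\log K$ is the entropy of the weights, which does not depend on $z$.

\emph{The simulation.} To \emph{open} $j$ means to read $z_j$ and draw $A_j$, if this has not been done already. Given a query $S$, call $j$ \emph{sparse} if $\rho(S)n_{j,1}\le1/\Delta$, and \emph{dense} if $\rho(S)n_{j,0}\ge\Delta$. Since $n_{j+1,0}\ge\Delta^2n_{j,1}$, at most one index is neither. Open that index. Then give $j$ the weight
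\[
\begin{cases}
w_j|S\cap A_j|/|A_j|&\text{if $j$ is open,}\\
w_j\rho(S)&\text{if $j$ is unopened and dense,}\\
0&\text{if $j$ is unopened and sparse.}
\end{cases}
\]
Choose $j$ in proportion to these weights and open it. Return a uniform element of $S\cap A_j$, together with $w_j/|A_j|$. If either choice is impossible, return $\bot$. The whole simulation reads at most $2q$ bits.

\emph{Its accuracy.} Fix $z$, and regard all the $A_j$ as drawn in advance. Call a simulated query \emph{regular} if, when the weights are computed, $S$ misses $A_j$ for every unopened sparse $j$, and $|S\cap A_j|/|A_j|\in(1\pm\Delta^{-1/3})\rho(S)$ for every unopened dense $j$. Given the simulation so far, the unopened sets are still uniform. A hypergeometric variable has variance at most its mean. So by the inequalities of Markov and Chebyshev, a query is irregular with probability at most $K\Delta^{-1/3}$.

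For fixed sets $A_j$ and a regular query, the simulated and ideal weights agree up to factors $1\pm\Delta^{-1/3}$. The two answers can then be coupled to differ with probability $O(\Delta^{-1/3})$. Coupling query by query, the simulated and ideal runs differ with probability $O(qK\Delta^{-1/3})$. For large $m$, this probability plus $K^22^{-m/2}$ is below $1/(10m)\le\delta/10$.

After rescaling its output, the simulation therefore satisfies the hypothesis of Lemma~\ref{lem:count}. Hence $2q=\Omega(Rs)$.
\end{proof}

For the third term we hide extra entropy at one of about $J/\ln J$ scales. Summed over all scales, one query gives only $O(\ln J)$ units of log-likelihood against these alternatives, while ruling out each one takes about $\lambda$ units.

\begin{lemma}\label{lem:third}
If $\lambda\ge3$, then $q=\Omega(\lambda J/\ln^2J)$.
\end{lemma}

\begin{proof}
We may assume $q\le\lambda J\le m2^{\sqrt m}$. Let $K=\lfloor J/(8\ln J)\rfloor$ and $R=20K$. For large $m$ we have $\ln R\le2\ln J$ and $R^K\le m^{1/4}$.

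\emph{The instances.} For $0\le j\le K$ put $n_j=\Delta^{R^j}$, $w_j=R^{-j}/Z$ and $t_j=w_j/n_j$, where $Z\le2$ makes the $w_j$ sum to $1$. Let $A_0,\dots,A_K$ be uniformly random disjoint sets of sizes $n_0,\dots,n_K$, and let $D_0=\sum_jw_j\Unif(A_j)$. Its entropy is
\[
H_0=H(w)+(K+1)L/Z\le2(K+1)L/Z.
\]
For $1\le j<K$, obtain $D_j$ from $D_0$ as follows. Delete a uniformly random half of $A_{j-1}$. Independently, choose a uniform set $B_j$ of $Rn_j/2$ elements outside $\bigcup_iA_i$, and give each of them probability $t_j$. This moves mass $w_{j-1}/2$, and
\[
H(D_j)-H_0=\frac{w_{j-1}}2\log\frac{t_{j-1}}{t_j}\ge\frac{L(R-1)}{2Z}>2H_0.
\]
Call an output \emph{small} if it is at most $\frac32H_0$. The output is small with probability at least $\frac23$ on $D_0$, and with probability at most $\delta$ on each $D_j$.

\emph{A typical event.} Fix the estimator's coins. Over all choices of $D_0$ there are at most $2^{2m}$ possible answers to a query, so at most $2^{2mq}$ sets can be queried. Let $\mathcal E$ be the event that, for every such set $S$ and every $j$,
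\[
\rho(S)n_j\ge\Delta\quad\Longrightarrow\quad|S\cap A_j|\ge\rho(S)n_j/2.
\]
By a Chernoff bound, $\mathcal E$ fails with probability at most $(K+1)2^{2mq}e^{-\Delta/8}\le\frac16$.

\emph{Likelihoods.} Fix coins and sets $A_i$ satisfying $\mathcal E$. Fix also a transcript $\sigma$ whose probability $P_0(\sigma)$ under $D_0$ is positive. Let $P_j(\sigma)$ be its probability under $D_j$, averaged over $B_j$ and the deleted half. For a query $S$ of $\sigma$, let $i(S)$ be the least $i$ with $\rho(S)n_i>1/\Delta$, or $\infty$ if there is none. Sums over $S$ below run over the queries of $\sigma$, with multiplicity.

Fix $1\le j<K$. The sets $A_i$ cover at most half of $\Omega$, so $\E|S\cap B_j|\le\rho(S)Rn_j$. Hence $B_j$ misses every query with $i(S)>j$, except with probability $qR/\Delta\le\frac14$.

If $i=i(S)\le j$, then $\rho(S)n_{i+1}\ge\Delta$, and $\mathcal E$ gives $D_0(S)\ge\rho(S)w_{i+1}/2>0$. So $\xi_S=t_j|S\cap B_j|/D_0(S)$ has mean at most $2R^{i+2-j}$. By Jensen's inequality,
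\[
\E\sum_{S:\,i(S)\le j}\ln(1+\xi_S)\le\phi_j,\qquad\text{where }\phi_j=\sum_{S:\,i(S)\le j}\ln\bigl(1+2R^{i(S)+2-j}\bigr).
\]
By Markov's inequality, with probability at least $\frac14$ the random sum on the left is at most $2\phi_j$ and $B_j$ misses all the other queries.

Let $\nu_j$ be the number of elements of $A_{j-1}$ returned in $\sigma$. Since $q\le n_{j-1}/4$, they all survive the deletion with probability at least $4^{-\nu_j}$, independently of $B_j$. Suppose that all these events occur. Then null queries stay null, and returned elements keep their probabilities. Also $D_j(S)\le(1+\xi_S)D_0(S)$ if $i(S)\le j$, and $D_j(S)\le D_0(S)$ otherwise. Therefore
\[
P_j(\sigma)\ge\tfrac14\,4^{-\nu_j}e^{-2\phi_j}P_0(\sigma).
\]

We have $\sum_j\nu_j\le q$. One query contributes at most
\[
\ln(1+2R^2)+\ln(1+2R)+\ln3+\frac2{R-1}\le5\ln R
\]
to $\sum_j\phi_j$. By convexity of the exponential,
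\[
\frac1{K-1}\sum_{j=1}^{K-1}P_j(\sigma)\ge\frac14\exp\left(-\frac{11q\ln R}{K-1}\right)P_0(\sigma).
\]
Sum this over the transcripts with small output, and average over the coins and the sets $A_i$. Under $D_0$, the event $\mathcal E$ and a small output occur together with probability at least $\frac12$. We get $\delta\ge\frac18\exp(-11q\ln R/(K-1))$, that is,
\[
q\ge\frac{(K-1)(\lambda-\ln8)}{11\ln R}=\Omega\left(\frac{\lambda J}{\ln^2J}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:first} and~\ref{lem:second} give the first two terms of \eqref{eq:Q}. Lemma~\ref{lem:third} gives the third when $\lambda\ge3$. When $\lambda<3$, the third term is at most a constant times the second.
\end{proof}

\section{Estimation without Null Queries}\label{sec:strict}

In the convention of Canonne, Ron and Servedio \cite{CRS15}, querying a null set ends the computation with a failure. Our estimator still improves the bound of \cite{GJM22} there, but a polynomial dependence on $m$ becomes unavoidable.

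\begin{theorem}\label{thm:strict}
\emph{(a)} There is an $(\eps,\delta)$-estimator that makes $O((\frac m\eps+\frac1{\eps^2})\log\frac1\delta)$ queries and never queries a null set.

\emph{(b)} If querying a null set counts as a failure, every $(\frac12,\frac13)$-estimator makes $\Omega(\sqrt m/\log m)$ queries.
\end{theorem}

\begin{proof}
(a) The reduction in lines 1--4 of Algorithm~\ref{alg:main} turns non-null queries to $D'$ into non-null queries to $D$. By taking medians, it is therefore enough to estimate $M$ within $\eps M$ with probability $\frac45$, using $O(m/\eps+1/\eps^2)$ non-null queries.

Draw $N=\lceil C_3(m/\eps+1/\eps^2)\rceil$ samples from $D$, where $C_3$ is a large constant. Let $y_0$ be the least likely of them, and let $k_0=\ln(1/D(y_0))$. Then
\[
\E\int_{k_0}^\infty T=\int_0^\infty T(1-T)^N\le\int_0^\infty\min\{1/N,e^{m-k}\}\,dk=\frac{m+1+\ln N}{N}\le\frac\eps{40}.
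\]
So $\int_{k_0}^\infty T\le\eps/2$, except with probability $\frac1{20}$.

Draw $m$ further samples $x_1,\dots,x_m$. Let $u(k)=\frac1m(1+\sum_i\min\{1,e^{-k}/D(x_i)\})$ for $k<m$, and $u(k)=e^{m-k}$ for $k\ge m$. For $k<m$ we have $\E u(k)=G(k)+1/m$. From \eqref{eq:cheb} and $u(k)\ge1/m$ we also get $\E[G(k)/u(k)]\le2+4$. Thus $\E\int(u+G^2/u)\le9M$, and $u$ is a $200$-guide except with probability $\frac1{20}$.

Run $\Integrate(u,200,\eps/2,1/10)$ with \TailEst{} modified as follows. For $k\ge k_0$, return $0$. For $k<k_0$, if $y_0\notin S$, add $y_0$ to $S$ and subtract $D(y_0)/p$ from the output. As $D(y_0)<t$, the first loop stops no later than when it draws $y_0$, so no query is null. For $k<k_0$ the mean is still $T(k)$, and \eqref{eq:cond} holds with $W+t$ in place of $W$. So the other bounds of Lemma~\ref{lem:tail} persist. The proof of Lemma~\ref{lem:integrate} now shows that the output is within $\eps M/2$ of $1+\int_0^{k_0}T$, except with probability $\frac1{10}$.

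(b) Suppose $1\le q\le c\sqrt m/\log m$, with $c$ small and $m$ large. Let $a_1,\dots,a_m$ be uniformly random distinct elements, let $A$ be the set they form, and let $D_0=\Unif(A)$. Obtain $D_1$ by deleting $d=\lceil4\log m\rceil$ random elements of $A$ and spreading their mass $\eta=d/m$ evenly over $\Omega\setminus A$. Then $H(D_1)\ge\eta(m-1)>3\log m=3H(D_0)$.

Fix the coins and a sequence of $l<q$ indices $i_1,\dots,i_l$. Let $S$ be the set queried after the answers $a_{i_1},\dots,a_{i_l}$, each with revealed probability $1/m$. Condition on these elements. If $\rho(S)m\ge100q\ln m$, the expected number of other elements of $A$ in $S$ is at least $\rho(S)m/2$. By a Chernoff bound, $D_0(S)\ge\rho(S)/4$ except with probability $m^{-6q}$. There are at most $m^q$ index sequences, and every non-null set has $D_0(S)\ge1/m$. So with probability at least $1-1/m$, every non-null set that can be queried on $D_0$ satisfies
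\[
\rho(S)\le100q\ln m\cdot D_0(S).
\]

Fix such an $A$, and a transcript under $D_0$ with no null query. Its answers survive the deletion with probability at least $1-q\eta$, and always $D_1(S)\le D_0(S)+2\eta\rho(S)$. So the ratio of its average probability under $D_1$ to its probability under $D_0$ is at least
\[
(1-q\eta)\exp(-200\eta q^2\ln m)\ge0.9.
\]
On $D_1$, the output is therefore at most $\frac32\log m$ with probability at least $0.9(\frac23-\frac1m)>\frac13$. This is a contradiction.
\end{proof}

\section{Application to Quantitative Information Flow}\label{sec:qif}

As in \cite{GJM22}, a program is modeled by a satisfiable \emph{circuit formula} $\varphi(U,V)$ with $n=|U|$ inputs and $m=|V|$ outputs. This means that each assignment to $U$ extends to at most one solution. Let $D$ be the distribution of the $V$-part of a uniform solution, and let $H(\varphi)=H(D)$. We assume an exact model counter, and a uniform sampler that reports when its input is unsatisfiable.

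\begin{corollary}
Let $\bar m=\max\{16,\min\{m,n\}\}$. With probability at least $1-\delta$, $H(\varphi)$ can be estimated within a factor $1\pm\eps$ using $O(Q(\bar m,\eps,\delta))$ calls to the sampler and the counter. Each call is on a formula of size polynomial in the size of $\varphi$ and in the number of calls.
\end{corollary}

\begin{proof}
Each set $S$ queried by \tool{} is an affine subspace of $\{0,1\}^m$, possibly empty, with some earlier answers removed and at most one added. So it is described by a formula $\psi_S(V)$ of the stated size. Following \cite{GJM22}, we answer $\proc(S)$ by sampling a solution of $\varphi\wedge\psi_S$, or by $\bot$ if there is none. If $x$ is the $V$-part of the solution, then $D(x)$ is the number of solutions of $\varphi\wedge(V=x)$ divided by the number of solutions of $\varphi$.

The analysis of Section~\ref{sec:upper} uses the size of the domain only through the bound $G(k)\le e^{m-k}$. Here $D$ has at most $2^{\bar m}$ points in its support, so $G(k)\le e^{\bar m-k}$. Theorem~\ref{thm:upper} thus applies with $\bar m$ in place of $m$ everywhere except inside \Cell.
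\end{proof}

The corresponding bound in \cite{GJM22} is $O(\frac{\min(m,n)}{\eps^2}\log\frac1\delta)$.

\section{Conclusion}\label{sec:conclusion}

Multiplicative entropy estimation with probability-revealing conditional samples takes $\Theta(Q(m,\eps,\delta))$ queries whenever $s\le2^{\sqrt m}$. At constant accuracy and confidence this is $\Theta(\log m/\log\log m)$. For $\eps\le1/\sqrt{\log m}$ it is $\Theta(\eps^{-2}\log\frac1\delta)$, the cost of estimating the bias of a single coin.

Three questions remain. We have not determined the complexity for $s>2^{\sqrt m}$, where reading the whole distribution eventually becomes cheaper. When null queries are forbidden, Theorem~\ref{thm:strict} leaves a gap between roughly $\sqrt m$ and $m$. Finally, XOR constraints can make each sampler call slower, so whether the saving in calls becomes a saving in time is a matter for experiment.

\end{document}
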